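\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[Convex bodies and time-homogeneous equilibria]{Convex bodies and
time-homogeneous equilibria in Kyle's model with exponential horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider Kyle's model with several assets whose payoffs are announced at an
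independent exponential time, and ask when there is an equilibrium in which
prices respond to orders through a rule that depends on current prices only.
For one asset \c{C}etin found that the payoff has to be Bernoulli. For rules
with an invertible $C^1$ price impact matrix we prove that such an equilibrium
exists if and only if the payoff is distributed as the maximiser, over a compact
convex set, of a Gaussian linear functional with arbitrary mean and with
covariance proportional to that of the noise trades. The joint law of payoffs,
prices and total orders is then unique. We next determine how many derivatives,
each with its own noise traders, must be listed beside a stock to obtain such an
equilibrium. If the payoff of the stock has a continuous distribution function
$F$, then $d$ derivatives with Borel payoffs suffice if and only if
$(F(1-F))^{-1/d}$ is integrable over $\{0<F<1\}$. A uniform payoff thus needs
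exactly two derivatives, and no finite number is enough for a Gaussian one. For
a payoff with finitely many values one convex derivative is always enough.
\end{abstract}
\maketitle

\section{Introduction}

In the model of Kyle \cite{K} a trader who knows the value of an asset hides her
orders among those of noise traders, and competitive market makers set the price
after observing the sum of the two. Back \cite{B} solved the continuous-time
model for general continuous payoff distributions. In both papers the value is
announced on a known date, and calendar time is one of the state variables of
the equilibrium.

Back and Baruch \cite{BB} replaced the known date by an independent exponential
time; see also \cite{CS}. For a Bernoulli payoff they obtained an equilibrium in
which the price is the only state variable. \c{C}etin \cite{C} identified this
price as the scale function of a transient Ornstein--Uhlenbeck process. He also
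concluded, from the formal Bellman equations, that no other payoff distribution
allows a time-homogeneous equilibrium, and he constructed time-dependent
equilibria for continuous distributions. So the market usually needs a clock
even though the horizon has no memory. Qiao and Zhang \cite{QZ} observe a
related contrast between two and more values in a model with a short fixed
horizon.

This raises two questions. Which property of the Bernoulli distribution makes
the clock unnecessary? And can a stock with another distribution do without the
clock if derivatives on it are traded as well? Both questions concern markets
with several assets. We answer them for pricing rules of the form
\[
dP_t=\Lambda(P_t)\,dX_t+\mu(P_t)\,dt,
\]
where $X$ is the vector of total orders and $\Lambda$ is invertible and $C^1$.
The precise conditions are in Section~\ref{s:setup}.

Section~\ref{s:eq} contains the classification. With $n$ assets and standard
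Brownian noise, a time-homogeneous equilibrium exists if and only if the payoff
has the law of
\[
\operatorname*{arg\,max}_{v\in K}\ v\cdot(y+N)
\]
for a compact convex set $K\subset\R^n$ and a vector $y\in\R^n$. Here $N$ is a
centred Gaussian vector with covariance $(2r)^{-1}I$, and $r$ is the
announcement rate. For each convex body and each initial price in its interior
there is exactly one such law. The Bernoulli laws are alone in dimension one
because an interval has only two extreme points. In higher dimensions the list
includes all laws on the vertices of a simplex and the uniform law on a sphere.
It excludes two dependent Bernoulli payoffs for which all four outcomes are
possible. As in \cite{BB,C}, Kyle's lambda is a potential. We show that after
multiplication by $e^{rt}$ it converges to a matrix that describes the curvature
of $K$ at the payoff.

The closest work on several assets is that of Back, Cocquemas, Ekren and Lioui
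\cite{BCEL}. Extending \cite{B93,L}, they construct an equilibrium on a fixed
horizon for every square integrable payoff by means of Brenier's map; see
\cite{ENV} for a recent treatment of Gaussian payoffs with stochastic liquidity.
Their price is a Bass martingale in the sense of \cite{BBHK}. The price in our
existence theorem is a deterministic time change of theirs, and our insider uses
an $h$-transform, as in \cite{C}, instead of their randomised bridge. The main
new part of the classification is the converse. It does not assume that the
value function is smooth, that $\Lambda$ is symmetric, that the insider is
inconspicuous or that the payoff is bounded. All of these are derived. The proof
starts from the principle that fast round trips cannot be profitable, which is
familiar from the literature on price manipulation \cite{HS,SL}. For one asset,
restrictions of this kind on Kyle--Back pricing rules are studied in \cite{CD}.

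Section~\ref{s:der} answers the second question. A non-constant payoff with
distribution function $F$ can be one of $d+1$ assets in a time-homogeneous
market if and only if
\[
\int_{\{0<F<1\}}\bigl(F(x)(1-F(x))\bigr)^{-1/d}\,dx<\infty .
\]
When $F$ is continuous, the other $d$ assets can be chosen to be derivatives on
the first, so that the insider receives no additional information. Their payoffs
are bounded but in general discontinuous. When the convex hull of the payoff's
support is a polytope, we also determine when continuous convex derivatives
suffice, and show that one is then enough. We are not aware of earlier results
on these questions.

The paper is organised as follows. Section~\ref{s:setup} defines the market and
the equilibrium, Sections~\ref{s:eq} and~\ref{s:der} contain the results, and
Section~\ref{s:conc} concludes. Two longer proofs are in the appendices.

\section{The setup}\label{s:setup}

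We use the model of \cite{C} with $n$ risky assets and zero interest rate. The
payoff $\Gamma$ is an integrable, non-constant random vector in $\R^n$ with law
$\nu$. It is announced at an exponential time $\tau$ with rate $r>0$. The
cumulative orders of the noise traders form a standard Brownian motion $B$ in
$\R^n$; any other invertible covariance reduces to this one by a change of basis
in the space of portfolios. We assume that $\Gamma$, $B$ and $\tau$ are
independent.

Let $K$ be the closed convex hull of the support of $\nu$. If $K$ has empty
interior, the portfolios orthogonal to its affine hull are riskless. By
convention we then discard them, that is, we project $\Gamma$ and $B$
orthogonally on the linear space parallel to $K$. Thus we may assume that
$\inte K\ne\emptyset$.

The insider knows $\Gamma$ and trades at a rate $\alpha$. The market makers
observe the total demand
\[
X_t=B_t+\int_0^t\alpha_s\,ds,
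\]
whose augmented filtration is denoted by $\cF^X$. As in \cite{C}, we describe
the market by processes that are defined for all $t\geq0$ and do not depend on
$\tau$. The quoted price is $P_t\one_{[t<\tau]}+\Gamma\one_{[t\geq\tau]}$, where
\begin{equation}\label{e:rule}
dP_t=\Lambda(P_t)\,dX_t+\mu(P_t)\,dt .
\end{equation}

\begin{definition}\label{d:rule}
A time-homogeneous pricing rule $(\cO,\Lambda,\mu,p)$ consists of a connected
open set $\cO\subset\R^n$, a $C^1$ map $\Lambda$ from $\cO$ to the invertible
$n\times n$ matrices, a locally Lipschitz map $\mu:\cO\to\R^n$ and an initial
price $p\in\cO$. We require that, when $X=B$, the solution of \eqref{e:rule}
started at any $q\in\cO$ never leaves $\cO$, and that
$\E\int_0^\infty e^{-rt}|P_t|^2dt$ is a locally bounded function of $q$.
\end{definition}

For $n=1$, It\^o's formula puts the rules $P=h(Y)$, $dY=a(Y)dX+\phi(Y)dt$ of
\cite[Section~3.1]{C} in the form \eqref{e:rule} when the coefficients are
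smooth and $a,h'>0$. Invertibility of $\Lambda$ lets the insider recover $B$
from prices. It matters that the state variable is the price itself. If extra
state variables were allowed, one of them could be time.

\begin{definition}\label{d:adm}
Fix a pricing rule, $v\in\R^n$ and $q\in\cO$. A process $\alpha$, progressively
measurable for the augmented filtration of $B$, is admissible for $v$ from $q$
if
\begin{enumerate}
\item $\int_0^t|\alpha_s|ds<\infty$ a.s.\ for every $t$;
\item the solution of \eqref{e:rule} with $P_0=q$ never leaves $\cO$, and
$\E\int_0^\infty e^{-rt}|P_t|^2dt<\infty$;
\item $W^v_t:=\int_0^te^{-rs}(v-P_s)\cdot\alpha_s\,ds$ is integrable for every
$t$.
\end{enumerate}
Its profit is $\limsup_{t\to\infty}\E W^v_t$. We write $J^v(q)$ for the supremum
of the profits of these strategies.
\end{definition}

The factor $e^{-rs}$ is the probability that the market is still open at time
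$s$. Since $\alpha=0$ is admissible, $J^v\geq0$.

\begin{definition}\label{d:eq}
A time-homogeneous equilibrium is a time-homogeneous pricing rule together with
a jointly measurable family of strategies $(\alpha^v)$ such that
\begin{enumerate}
\item for $\nu$-a.e.\ $v$ the strategy $\alpha^v$ is admissible for $v$ from
$p$, and its profit is finite and equal to $J^v(p)$;
\item if $\alpha=\alpha^\Gamma$ and $P_0=p$, then $P_t=\E[\Gamma\mid\cF^X_t]$
for all $t\geq0$.
\end{enumerate}
\end{definition}

The second condition is the pricing condition of \cite[Proposition~2.2]{C}. Only
the pricing rule is required to be time-homogeneous. The strategies may depend
on time and on the whole past.

\section{Time-homogeneous equilibria}\label{s:eq}

\subsection{The equilibrium associated with a convex body}

The market makers in \cite{C} use the signal
\begin{equation}\label{e:Y}
dY_t=dX_t+rY_t\,dt,\qquad Y_0=y,
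\end{equation}
and we shall use the same signal in $\R^n$. Suppose that $X$ is a Brownian
motion and put
\begin{equation}\label{e:zeta}
\zeta_t=e^{-rt}Y_t=y+\int_0^te^{-rs}dX_s,\qquad \zeta=\lim_{t\to\infty}\zeta_t .
\end{equation}
Throughout, $N$ is a centred Gaussian vector with covariance $(2r)^{-1}I$. Then
\begin{equation}\label{e:scale}
e^{rt}\zeta-Y_t\ \text{ is independent of $\cF^X_t$ and has the law of $N$.}
\end{equation}
Hence, if the payoff depends only on the direction of $\zeta$, its conditional
law is a function of $Y_t$ that does not involve $t$. On the line there are only
two directions.

For a closed convex set $K$ let $h_K(z)=\sup_{v\in K}v\cdot z$ be its support
function. If $K$ is compact, $h_K$ is Lipschitz. It is differentiable at $z$
exactly when the maximiser is unique, and the maximiser is then $\nabla h_K(z)$;
see \cite[Section~1.7]{S}. Define
\[
\nu_{K,y}=\text{law of }\nabla h_K(y+N),\qquad \psi(y)=\E\,h_K(y+N).
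\]
Since $\nabla h_K(z)$ depends only on the projection of $z$ on the space
parallel to $K$, the definition of $\nu_{K,y}$ agrees with our convention for
sets with empty interior.

\begin{lemma}\label{l:psi}
Let $K$ be compact and convex with non-empty interior.
\begin{enumerate}
\item $\psi$ is smooth, $h_K\leq\psi\leq h_K+\psi(0)$, and
\begin{equation}\label{e:pde}
\tfrac12\Delta\psi(y)+ry\cdot\nabla\psi(y)=r\psi(y).
\end{equation}
\item $\nabla^2\psi$ is positive definite, and $\nabla\psi$ is a diffeomorphism
from $\R^n$ onto $\inte K$.
\item $\nu_{K,y}$ has mean $\nabla\psi(y)$, and the closed convex hull of its
support is $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
The bounds follow from Jensen's inequality and the subadditivity of $h_K$. We
have $\nabla\psi(y)=\E\nabla h_K(y+N)$, and Gaussian integration by parts gives
$\Delta\psi(y)=2r\,\E[N\cdot\nabla h_K(y+N)]$. Since
$z\cdot\nabla h_K(z)=h_K(z)$, this is \eqref{e:pde}.

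For $u\ne0$, the function $u\cdot\nabla^2\psi\,u$ is the convolution of a
Gaussian density with the non-negative measure $\partial_u^2h_K$. If this
measure were zero, $h_K$ would be affine on every line parallel to $u$. Then
$h_K(u)+h_K(-u)=0$ and $K$ would lie in a hyperplane. Thus $\nabla^2\psi$ is
positive definite, and $\nabla\psi$ is a diffeomorphism onto an open subset of
$K$. If $x\in\inte K$, then $\psi(y)-x\cdot y\geq c|y|$ for some $c>0$. This
function therefore has a minimum, where $\nabla\psi(y)=x$.

Finally, let $K'\subset K$ be the closed convex hull of the support of
$\nu_{K,y}$. For a.e.\ $z$ we have $h_K(z)=z\cdot\nabla h_K(z)\leq h_{K'}(z)$.
Hence $K'=K$.
\end{proof}

We can now define, on $\inte K$,
\[
\Lambda_K=\nabla^2\psi\circ(\nabla\psi)^{-1}.
\]
To describe the insider's strategy, fix $y$ and let $\pi_v$ be a regular
conditional law of $y+N$ given $\nabla h_K(y+N)=v$. Put
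\begin{equation}\label{e:ell}
\ell_v(x)=\int\exp\bigl(r|z-y|^2-r|z-x|^2\bigr)\,\pi_v(dz).
\end{equation}
The integrand is the density of $x+N$ with respect to $y+N$, so
$\nu_{K,x}(dv)=\ell_v(x)\,\nu_{K,y}(dv)$. For $\nu_{K,y}$-a.e.\ $v$ the law
$\pi_v$ has all exponential moments, and then $\ell_v$ is smooth and positive.

\begin{theorem}\label{t:exist}
Let $K$ be compact and convex with non-empty interior, and let $\nu=\nu_{K,y}$.
Then the pricing rule $(\inte K,\Lambda_K,0,\nabla\psi(y))$ and the strategies
\begin{equation}\label{e:alpha}
\alpha^v_t=\nabla\log\ell_v(Y_t),\qquad Y_t=(\nabla\psi)^{-1}(P_t),
\end{equation}
form a time-homogeneous equilibrium. The process $Y$ solves \eqref{e:Y}, and for
$\nu$-a.e.\ $v$ the profit of the insider is $\psi(y)-v\cdot y$.
\end{theorem}

\begin{proof}
Let $A=\frac12\Delta+rx\cdot\nabla$. Differentiating \eqref{e:pde} gives
$A\nabla\psi=0$. Hence, whatever the insider does, the solution $Y$ of
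\eqref{e:Y} satisfies $d\nabla\psi(Y_t)=\nabla^2\psi(Y_t)dX_t$. So the solution
of \eqref{e:rule} is $P=\nabla\psi(Y)$, and it stays in the bounded set
$\inte K$. This holds for every starting point, so Definition~\ref{d:rule} is
satisfied.

We next show that \eqref{e:alpha} is well defined and that prices are rational.
For the moment let $X$ be the coordinate process under Wiener measure
$\mathbb W$, define $Y$ and $\zeta$ by \eqref{e:Y} and \eqref{e:zeta}, and put
$\widetilde\Gamma=\nabla h_K(\zeta)$. By \eqref{e:scale} the conditional law of
$\widetilde\Gamma$ given $\cF^X_t$ is $\nu_{K,Y_t}(dv)=\ell_v(Y_t)\nu(dv)$. Let
$\mathbb Q^v$ be the conditional law of $X$ given $\widetilde\Gamma=v$. By
Bayes' formula, for $\nu$-a.e.\ $v$ the density of $\mathbb Q^v$ with respect to
$\mathbb W$ on $\sigma(X_s,s\leq t)$ is $\ell_v(Y_t)$. This holds first for all
rational $t$ and then, by continuity, for all $t$. By Girsanov's theorem, under
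$\mathbb Q^v$,
\[
dY_t=d\beta_t+\bigl(rY_t+\nabla\log\ell_v(Y_t)\bigr)dt
\]
for a Brownian motion $\beta$. The noise in this equation is additive and the
drift is locally Lipschitz. It therefore has a unique strong solution up to
explosion, which is measurable in $v$. We have just found a weak solution that
does not explode, so there is no explosion. Driving the equation by $B$ defines
$\alpha^v$, and the resulting total demand has law $\mathbb Q^v$. Consequently
the pair $(\Gamma,X)$ in the market has the law of $(\widetilde\Gamma,X)$ under
$\mathbb W$. In particular $\Gamma=\nabla h_K(\zeta)$ and
$\E[\Gamma\mid\cF^X_t]=\nabla\psi(Y_t)=P_t$.

It remains to prove optimality. For $v\in K$ let $j^v(x)=\psi(x)-v\cdot x$. Then
$j^v\geq0$ and $Aj^v=rj^v$, so for any strategy It\^o's formula gives
\[
W^v_t=j^v(y)-e^{-rt}j^v(Y_t)+\int_0^te^{-rs}(P_s-v)\cdot dB_s .
\]
The last term is a martingale, so no profit exceeds $j^v(y)$. Under
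\eqref{e:alpha} the Lipschitz function $z\mapsto h_K(z)-\Gamma\cdot z$ vanishes
at $\zeta$. By Lemma~\ref{l:psi},
\[
0\leq e^{-rt}j^\Gamma(Y_t)\leq e^{-rt}\psi(0)+\diam(K)\,|\zeta_t-\zeta| .
\]
The right-hand side tends to zero. Its supremum over $t$ is integrable, and so
it is integrable conditionally on $\Gamma=v$ for $\nu$-a.e.\ $v$. For these $v$
the variables $W^v_t$ are integrable and $\E W^v_t\to j^v(y)$.
\end{proof}

For $K=[0,1]$ the function $\psi'$ is the scale function $s$ of \cite{C}, and
$\ell_1$ and $\ell_0$ are multiples of $s$ and $1-s$. We thus recover the
equilibrium of \cite{BB,C}.

\subsection{The classification}

The next theorem says that there are no other examples. It is proved in
Appendix~\ref{a:conv}.

\begin{theorem}\label{t:conv}
Let $\nu$ have a finite first moment, and suppose that the closed convex hull
$K$ of its support has non-empty interior. In any time-homogeneous equilibrium
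the following hold.
\begin{enumerate}
\item $K$ is compact, $\cO\subset\inte K$, and $\Lambda=\Lambda_K$ and $\mu=0$
on $\cO$.
\item $X$ is a Brownian motion in its own filtration.
\item With $y=(\nabla\psi)^{-1}(p)$ we have
$\Gamma=\nabla h_K\bigl(y+\int_0^\infty e^{-rs}dX_s\bigr)$ a.s.
\end{enumerate}
Consequently, a time-homogeneous equilibrium exists if and only if $K$ is
compact and $\nu=\nu_{K,y}$ for some $y\in\R^n$. The law of $(\Gamma,X,P)$ is
the same in all such equilibria.
\end{theorem}

For $n=1$ this proves, in the class of Definition~\ref{d:rule}, the conclusion
drawn in \cite{C} from the Bellman equations. In higher dimensions Bernoulli
marginals are neither necessary nor sufficient.

\begin{corollary}\label{c:ex}
\begin{enumerate}
\item Let $K$ be compact and convex and let $p\in\inte K$. Among the laws with
mean $p$ whose support has convex hull $K$, exactly one admits a
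time-homogeneous equilibrium. It is carried by the extreme points of $K$.
\item Let $S$ be a finite set with at least two points. Every law with support
$S$ admits a time-homogeneous equilibrium if and only if $S$ is affinely
independent, that is, the assets and the bond span all claims on $\Gamma$.
\item A law with support $\{0,1\}^n$ admits a time-homogeneous equilibrium if
and only if its coordinates are independent.
\end{enumerate}
\end{corollary}

\begin{proof}
The first claim follows from the two theorems and Lemma~\ref{l:psi}, since the
unique maximiser of a linear functional is an extreme point. The second follows
from the first, because laws with support $S$ are determined by their means
exactly when $S$ is affinely independent. For the third, note that
$\nabla h_K(z)=(\one_{[z_i>0]})_{i\leq n}$ when $K=[0,1]^n$.
\end{proof}

We turn to liquidity and profits. The distributional Hessian of $h_K$ is a
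measure with values in the positive semidefinite matrices. Let $H_K$ be the
density of its absolutely continuous part.

\begin{corollary}\label{c:lambda}
In a time-homogeneous equilibrium $e^{rt}\Lambda(P_t)$ is an
$\cF^X$-martingale, and it converges a.s.\ to $H_K(\zeta)$. In particular
$\E\Lambda(P_t)=e^{-rt}\Lambda(p)$. The profit of the insider, averaged over
$\nu$, is
\[
\frac{\tr\Lambda(p)}{2r}=\min_{x\in\R^n}\{\psi(x)-p\cdot x\}\leq\E\,h_K(N),
\]
with equality if and only if $p$ is the Steiner point $\E\nabla h_K(N)$ of $K$.
\end{corollary}

\begin{proof}
Let $\varphi_t$ be the density of $e^{-rt}N$. Fix $u\in\R^n$ and let
$m=\partial_u^2h_K$. Since $e^{-rt}\psi(e^{rt}z)=(h_K*\varphi_t)(z)$, we have
\[
e^{rt}\,u\cdot\Lambda(P_t)u=\int\varphi_t(z-\zeta_t)\,m(dz).
\]
For each $z$ the process $\varphi_t(z-\zeta_t)/\varphi_0(z-y)$ is the density
process, with respect to $\mathbb W$, of the law $\mathbb W^z$ of the Gaussian
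bridge with $\zeta=z$. The left-hand side is therefore the density process of
the finite measure $\int\mathbb W^z\varphi_0(z-y)\,m(dz)$. So it is a
martingale, and it converges to the density of the absolutely continuous part of
that measure. The singular part of $m$ contributes a measure under which $\zeta$
lies in a Lebesgue null set, and this measure is singular to $\mathbb W$. The
limit is thus $u\cdot H_K(\zeta)u$.

The average profit is $\psi(y)-p\cdot y$, where $\nabla\psi(y)=p$. It equals
$\Delta\psi(y)/(2r)$ by \eqref{e:pde}. By strict convexity $y$ is the only
minimiser of $\psi(x)-p\cdot x$, and comparison with $x=0$ finishes the proof.
\end{proof}

\begin{remark}
If $K$ is a polytope, then $H_K=0$. If $K$ has a $C^2$ boundary with positive
curvature, the non-zero eigenvalues of $|\zeta|H_K(\zeta)$ are the principal
radii of curvature of $K$ at $\Gamma$; see \cite[Section~2.5]{S}. In the first
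case price impact is a.s.\ of smaller order than its mean, and in the second
case, if $n\geq2$, it is of the same order.
\end{remark}

\section{Time-homogeneity through additional assets}\label{s:der}

We now start from a given payoff and list further assets beside it. The enlarged
market is again the one of Section~\ref{s:setup}. In particular each new asset
has its own noise traders, and the insider may trade all assets.

\subsection{The number of assets needed}

\begin{theorem}\label{t:test}
Let $\rho$ be a law on $\R$ that is not a point mass. Let $F$ be its
distribution function, let $a$ and $b$ be the infimum and the supremum of its
support, and let $d\geq1$ be an integer. The following are equivalent.
\begin{itemize}
\item[(i)] There is a market of $d+1$ assets with a time-homogeneous equilibrium
in which the first payoff has law $\rho$.
\item[(ii)] $\displaystyle\int_a^b\bigl(F(x)(1-F(x))\bigr)^{-1/d}dx<\infty$.
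\end{itemize}
If $F$ is continuous, they are also equivalent to
\begin{itemize}
\item[(iii)] There is a bounded Borel function $g:\R\to\R^d$ such that the
market with payoff $(V,g(V))$, where $V$ has law $\rho$, has a time-homogeneous
equilibrium.
\end{itemize}
\end{theorem}

\begin{proof}
It is clear that (iii) implies (i). That (ii) implies (iii) for continuous $F$
is proved in Appendix~\ref{a:der}. Here we prove that (i) and (ii) are
equivalent.

Let $Z=(Z_0,Z')$ be a standard normal vector in $\R\times\R^d$, and put
$T=Z_0/|Z'|$ and $\omega=Z'/|Z'|$. These two variables are independent, and $T$
has a density proportional to $(1+t^2)^{-(d+1)/2}$. Hence there are positive
constants $c$ and $C$ with
\begin{equation}\label{e:tail}
c(1+s)^{-d}\leq\Pb(T>s)=\Pb(T<-s)\leq C(1+s)^{-d},\qquad s\geq0.
\end{equation}
We shall also use the following fact. Let $R$ be concave on $[a,b]$ with right
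derivative $R'$, and let $V$ maximise $x\mapsto tx+R(x)$. Then for $x\in(a,b)$,
\begin{equation}\label{e:argmax}
t>-R'(x)\ \Longrightarrow\ V>x,\qquad t<-R'(x)\ \Longrightarrow\ V\leq x .
\end{equation}

Assume (i). By Theorem~\ref{t:conv}, $\rho$ is the law of $V(y+N)$, where $V$ is
the first coordinate of $\nabla h_K$ for some compact convex
$K\subset\R\times\R^d$. The projection of $K$ on the first axis is $[a,b]$, so
$a$ and $b$ are finite. For a unit vector $\theta\in\R^d$ put
\[
R_\theta(x)=\max\{w\cdot\theta:(x,w)\in K\},\qquad x\in[a,b].
\]
This function is concave and its oscillation is at most $\diam K$. Therefore
\begin{equation}\label{e:var}
\int_a^b|R_\theta'(x)|\,dx\leq2\diam K .
\end{equation}
Moreover, $V(Z)$ a.s.\ maximises $Tx+R_\omega(x)$. The density of $y+N$
dominates a positive multiple of $e^{-2r|z|^2}$, and $V$ is invariant under
positive scaling. So $\rho$ dominates $c'$ times the law of $V(Z)$ for some
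$c'>0$. By \eqref{e:argmax}, \eqref{e:tail} and Jensen's inequality, for
$x\in(a,b)$,
\[
\min\{F(x),1-F(x)\}\geq c'\,\Pb\bigl(T>|R_\omega'(x)|\bigr)
\geq cc'\bigl(1+\E|R'_\omega(x)|\bigr)^{-d}.
\]
Raising this to the power $-1/d$ and using \eqref{e:var} gives (ii).

Assume (ii). The integrand is at least $1$, so $a$ and $b$ are finite. Let $S$
be the distribution function of $T$ and put $q=S^{-1}\circ F$ on $(a,b)$. This
function is non-decreasing and right-continuous. By \eqref{e:tail}, $|q|$ is at
most a constant times the integrand in (ii). Thus $R(x)=R_0-\int_a^xq(u)du$ is
continuous and concave on $[a,b]$, and it is positive if $R_0$ is large. Let
\[
K=\{(x,w)\in[a,b]\times\R^d:|w|\leq R(x)\}.
\]
The first coordinate $V$ of $\nabla h_K(Z)$ maximises $Tx+R(x)$. By
\eqref{e:argmax}, $\Pb(V\leq x)=S(q(x))=F(x)$ for $x\in(a,b)$. Hence the first
marginal of $\nu_{K,0}$ is $\rho$, and Theorem~\ref{t:exist} gives (i).
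\end{proof}

\begin{corollary}
If a stock has a $\mathrm{Beta}(\beta_1,\beta_2)$ payoff, the least number of
derivatives with Borel payoffs that yields a time-homogeneous equilibrium is
$\lfloor\max(\beta_1,\beta_2)\rfloor+1$. It is one for the arcsine law and two
for the uniform law. No finite number of additional assets is enough for an
unbounded payoff.
\end{corollary}

\begin{proof}
For the Beta law $F(1-F)$ is comparable to $x^{\beta_1}(1-x)^{\beta_2}$, so (ii)
holds exactly when $d>\max(\beta_1,\beta_2)$. The stock alone has no
time-homogeneous equilibrium by Theorem~\ref{t:conv}. Finally, (ii) fails
whenever $b-a=\infty$.
\end{proof}

\subsection{Convex derivatives}

The derivatives constructed in Appendix~\ref{a:der} have infinitely many jumps.
We now ask when continuous convex payoffs, such as those of calls and straddles,
are enough. The answer covers every bounded payoff of one stock and every payoff
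vector with finitely many values.

\begin{proposition}\label{p:convex}
Let the convex hull $K$ of the support of $\Gamma$ be a polytope in $\R^n$ with
vertices $w_1,\dots,w_k$. The following are equivalent.
\begin{itemize}
\item[(i)] $\nu(\{w_j\})>0$ for all $j$.
\item[(ii)] For some continuous convex $g:K\to\R$, the market with payoff
$(\Gamma,g(\Gamma))$ has a time-homogeneous equilibrium.
\item[(iii)] For some $d$ and some continuous convex $g_1,\dots,g_d:K\to\R$, the
market with payoff $(\Gamma,g_1(\Gamma),\dots,g_d(\Gamma))$ has a
time-homogeneous equilibrium.
\end{itemize}
\end{proposition}

\begin{proof}
Clearly (ii) implies (iii). Under (iii), Theorem~\ref{t:conv} shows that $\nu$
is the law of the a.s.\ unique maximiser of $v\cdot z+\sum_iz_i'g_i(v)$ over the
support of $\nu$, where $(z,z')$ has a positive density. Suppose that $z$ is
close to a vector that exposes $w_j$ and that all $z'_i$ are positive and small.
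Then the function is convex in $v$ and its best vertex is $w_j$, so $w_j$ is a
maximiser. This event has positive probability, which proves (i).

Assume (i). Choose $y\in\R^{n+1}$ so that the vector $(\chi,\chi')=y+N$ in
$\R^n\times\R$ satisfies
\[
\eps:=\Pb(\chi'>0)<\min_j\nu(\{w_j\}).
\]
Put $U=\chi/|\chi'|$ and $\eta_\pm=\Pb(U\in\cdot\,,\ \pm\chi'>0)$. Both measures
have positive densities. Let $\Sigma=\{m\in\R_+^k:\sum_jm_j=\eps\}$. For
$m\in\Sigma$ the measure $\nu_m=\nu-\sum_jm_j\delta_{w_j}$ is non-negative and
has the same mass as $\eta_-$. By McCann's theorem \cite{M}, an absolutely
continuous finite measure is mapped to any measure of the same mass by the
gradient of a convex function, and this gradient is a.e.\ unique. Hence there is
a unique convex $\phi_m:\R^n\to\R$ with $\phi_m(0)=0$ whose gradient maps
$\eta_-$ to $\nu_m$.

The functions $\phi_m$ are uniformly Lipschitz, and locally uniform convergence
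of convex functions implies a.e.\ convergence of their gradients. By uniqueness,
$m\mapsto\phi_m$ is therefore continuous for locally uniform convergence. The
sets $\{\nabla\phi_m=w_j\}$ have $\eta_-$-measure bounded away from zero, so
they all meet a fixed closed ball $C$. Thus the convex conjugate satisfies
$\phi_m^*(w_j)=\max_{u\in C}\{w_j\cdot u-\phi_m(u)\}$, which is finite and
continuous in $m$. It follows that
\[
\Theta_j(m)=\eta_+\bigl(\{u:\ i\mapsto w_i\cdot u+\phi_m^*(w_i)
\text{ is maximal at }j\}\bigr)
\]
defines a continuous map $\Theta:\Sigma\to\Sigma$. By Brouwer's theorem it has a
fixed point $m$.

Let $g$ be the restriction of $\phi_m^*$ to $K$. It is convex, finite and lower
semicontinuous on a polytope, and hence continuous \cite[Theorem~10.2]{R}. Let
$\widehat K$ be the convex hull of its graph. Then
$\nabla h_{\widehat K}(y+N)=(V,g(V))$, where $V$ is the a.s.\ unique maximiser
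of $v\cdot U+\operatorname{sgn}(\chi')g(v)$ over $K$. On $[\chi'<0]$ we have
$V=\nabla\phi_m(U)$, and on $[\chi'>0]$ the maximiser is the best vertex. So the
law of $V$ is $\nu_m+\sum_j\Theta_j(m)\delta_{w_j}=\nu$. Thus
$(\Gamma,g(\Gamma))$ has law $\nu_{\widehat K,y}$, and Theorem~\ref{t:exist}
gives (ii).
\end{proof}

\section{Conclusion}\label{s:conc}

Among pricing rules with an invertible $C^1$ impact matrix, time-homogeneous
equilibria correspond to convex bodies with a marked interior point, and the
equilibrium of Back and Baruch is the one that belongs to an interval. The
obstruction found by \c{C}etin for other payoffs can often be removed by listing
derivatives, whose prices then carry the information that would otherwise
require a clock. For a continuous payoff distribution the number of derivatives
needed is determined by how little mass lies near the ends of the support.

For distributions with atoms, Theorem~\ref{t:test} gives the number of assets
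needed. It does not say whether they can always be chosen as derivatives, and
Proposition~\ref{p:convex} settles this only when both ends of the support are
atoms. We have also not determined how many continuous, non-convex derivatives
are needed.

\appendix

\section{Proof of Theorem \ref{t:conv}}\label{a:conv}

Fix a time-homogeneous equilibrium. For $v\in\R^n$ and a Lipschitz path
$\gamma:[0,1]\to\cO$ put
\[
f^v(x)=\Lambda(x)^{-\top}(v-x),\qquad
I^v(\gamma)=\int_0^1f^v(\gamma(s))\cdot\dot\gamma(s)\,ds .
\]
We first show that the insider can move the price quickly along $\gamma$, earn
about $I^v(\gamma)$, and with high probability arrive exactly at the end point.
Because the arrival is exact, we shall need no prior regularity of $J^v$.

\begin{lemma}\label{l:steer}
Fix $v$, a compact set $C\subset\cO$ and $L<\infty$. There are a constant $c$
and a compact set $C'\subset\cO$ with the following property. For each
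$\eps\in(0,1)$ and each $L$-Lipschitz path $\gamma:[0,1]\to C$ there are a
stopping time $\sigma\leq\eps$ and a trading rate $\alpha$ on $[0,\sigma)$ such
that the price started at $\gamma(0)$ stays in $C'$ up to $\sigma$,
$P_\eps=\gamma(1)$ on $[\sigma=\eps]$, and
\[
\E\int_0^\sigma|\alpha_t|\,dt\leq c,\qquad
\Pb(\sigma<\eps)+\E|W^v_\sigma-I^v(\gamma)|\leq c\sqrt\eps .
\]
\end{lemma}

\begin{proof}
Choose $\delta>0$ so that the closed $\delta$-neighbourhood $C'$ of $C$ lies in
$\cO$. Put $\gamma^\eps_t=\gamma(t/\eps)$ and $U_t=P_t-\gamma^\eps_t$, and use
the feedback
\[
\alpha_t=\Lambda(P_t)^{-1}\Bigl(\dot\gamma^\eps_t-\frac{U_t}{\eps-t}
-\mu(P_t)\Bigr)
\]
until $\sigma=\eps\wedge\inf\{t<\eps:|U_t|=\delta\}$. The resulting equation is
\[
dU_t=dM_t-\frac{U_t}{\eps-t}\,dt,\qquad
M_t=\int_0^{t\wedge\sigma}\Lambda(\gamma^\eps_s+U_s)\,dB_s,\qquad U_0=0 .
\]
It has a unique strong solution on $[0,\sigma)$, where
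$U_t/(\eps-t)=\int_0^t(\eps-s)^{-1}dM_s$. The $L^2$ norm of the last integral is
at most $c(\eps-t)^{-1/2}$. Hence $Q=\int_0^\sigma|U_t|(\eps-t)^{-1}dt$
satisfies $\E Q\leq c\sqrt\eps$. This gives the bound on $\alpha$ and shows that
$U$ has a limit at $\sigma$. On $[\sigma=\eps]$ the limit is $0$, since
otherwise $Q$ would be infinite.

Let $U^*=\sup_{t<\sigma}|U_t|$. Then $U^*\leq\sup_t|M_t|+Q$, so
$\E U^*\leq c\sqrt\eps$ and $\Pb(\sigma<\eps)\leq c\sqrt\eps/\delta$. Finally,
\[
W^v_\sigma=\int_0^\sigma e^{-rt}f^v(P_t)\cdot
\Bigl(\dot\gamma^\eps_t-\frac{U_t}{\eps-t}-\mu(P_t)\Bigr)dt .
\]
Since $|\dot\gamma^\eps|\leq L/\eps$ and
$|f^v(P_t)-f^v(\gamma^\eps_t)|\leq c|U_t|$, we obtain
$|W^v_\sigma-I^v(\gamma)|\leq c(\eps+U^*+Q+\one_{[\sigma<\eps]})$.
\end{proof}

Let $\cL=\frac12\tr(\Lambda\Lambda^\top\nabla^2)+\mu\cdot\nabla$ be the
generator of the price when the insider does not trade.

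\begin{lemma}\label{l:J}
If $J^v(p)<\infty$, then $J^v$ is finite and $C^2$ on $\cO$, and
\begin{equation}\label{e:HJB}
\nabla J^v(x)=\Lambda(x)^{-\top}(x-v),\qquad k^v:=rJ^v-\cL J^v\geq0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\gamma$ be a polygonal path in $\cO$ from $q$ to $q'$, and let
$b<J^v(q')$. Starting from $q$, use the rate of Lemma~\ref{l:steer}. On
$[\sigma<\eps]$ never trade again. On $[\sigma=\eps]$ continue with a fixed
strategy from $q'$ whose profit exceeds $b$, applied to
$B_{\eps+\cdot}-B_\eps$. This strategy is admissible; on $[\sigma<\eps]$ we use
the strong Markov property and the local bound in Definition~\ref{d:rule}. Its
profit is at least
\[
I^v(\gamma)-c\sqrt\eps+e^{-r\eps}\,\Pb(\sigma=\eps)\,b .
\]
Letting $\eps\to0$ and $b\uparrow J^v(q')$ gives
$J^v(q)\geq I^v(\gamma)+J^v(q')$. Taking $q=p$ shows that $J^v$ is finite, and
reversing the path shows that equality holds. Thus $\nabla J^v=-f^v$, which is
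$C^1$.

Now take a closed ball $C\subset\cO$ centred at $q$, and let $P^0$ be the price
started at $q$ when the insider does not trade. Let her wait until a fixed time
$t$. If $P^0_t\notin C$, she never trades. Otherwise she applies the preceding
construction to the segment from $P^0_t$ to $q$. The feedback is measurable in
the starting point, and the bounds of Lemma~\ref{l:steer} are uniform over these
segments. Passing to the limit as before, we get
\[
J^v(q)\geq e^{-rt}\,\E\bigl[\one_C(P^0_t)J^v(P^0_t)\bigr]
\geq e^{-rt}\,\E\bigl[(\vartheta J^v)(P^0_t)\bigr],
\]
where $\vartheta$ is smooth, $0\leq\vartheta\leq\one_C$, and $\vartheta=1$ near
$q$. Apply Dynkin's formula to $\vartheta J^v$, divide by $t$ and let $t\to0$.
This gives $\cL J^v(q)\leq rJ^v(q)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:conv}]
Let $G$ be a Borel subset of the support of $\nu$, of full measure, on which
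condition (1) of Definition~\ref{d:eq} holds. Its closed convex hull is $K$.

\medskip\noindent
\emph{Step 1. Consequences of optimality.} Let $v\in G$ and let $P$ be the price
under $\alpha^v$. By \eqref{e:HJB} and It\^o's formula,
\[
W^v_t=J^v(p)-e^{-rt}J^v(P_t)-\int_0^te^{-rs}k^v(P_s)\,ds
+\int_0^te^{-rs}(P_s-v)\cdot dB_s .
\]
The last term is a martingale by admissibility. The two subtracted terms are
non-negative, and $\limsup_t\E W^v_t=J^v(p)$. Using the continuity of $k^v$ and
Fatou's lemma, we conclude that a.s.
\begin{equation}\label{e:opt}
k^v(P_t)=0\ \text{ for all }t\geq0,\qquad
\liminf_{t\to\infty}e^{-rt}J^v(P_t)=0 .
\end{equation}
In particular $k^v(p)=0$.

\medskip\noindent
\emph{Step 2. The value is affine in $v$.} Choose affinely independent points
$v_0,\dots,v_n\in G$. For $v=\sum_i\theta_iv_i$ with $\sum_i\theta_i=1$, put
$\widehat J^v=\sum_i\theta_iJ^{v_i}$ and
$\widehat k^v=r\widehat J^v-\cL\widehat J^v$. If $v\in G$, then
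$J^v-\widehat J^v$ has zero gradient by \eqref{e:HJB}, so it is a constant $c$.
Then $k^v-\widehat k^v=rc$, and evaluating at $p$ gives $c=0$. Thus
$J^v=\widehat J^v$ for $v\in G$. By affinity in $v$,
\begin{equation}\label{e:pos}
\widehat J^v\geq0\quad\text{and}\quad\widehat k^v\geq0
\qquad\text{for all }v\in K .
\end{equation}
Write $\widehat J^v(x)=\Psi(x)-v\cdot\xi(x)$, where $\Psi$ and $\xi$ are $C^2$.
By \eqref{e:HJB}, the Jacobian matrix of $\xi$ is $\Lambda^{-1}$ and
$\nabla\Psi(x)=\Lambda(x)^{-\top}x$. Hence $\Phi(x)=x\cdot\xi(x)-\Psi(x)$ has
gradient $\xi$. It follows that $\Phi$ is $C^3$ and
$\nabla^2\Phi=\Lambda^{-1}$. In particular $\Lambda$ is symmetric.

\medskip\noindent
\emph{Step 3. The Bellman equation holds everywhere.} From now on $P$ is the
equilibrium price. It is a continuous $\cF^X$-martingale with quadratic
variation $\int\Lambda^2(P_t)dt$. By L\'evy's theorem,
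$\beta=\int\Lambda(P)^{-1}dP$ is an $\cF^X$-Brownian motion, and
$dP=\Lambda(P)d\beta$. The coefficient of this equation is locally Lipschitz and
locally uniformly elliptic. By the support theorem \cite[Section~I.8]{Ba},
applied in a compact neighbourhood of a polygonal path from $p$, the process $P$
stays arbitrarily close to that path on $[0,1]$ with positive probability. Since
$\cO$ is connected,
\begin{equation}\label{e:supp}
\text{the law of $P_1$ charges every non-empty open subset of $\cO$.}
\end{equation}
As $P_1=\E[\Gamma\mid\cF^X_1]\in K$, this implies $\cO\subset\inte K$.

By \eqref{e:opt}, $\widehat k^\Gamma(P_1)=0$ a.s. Since $\widehat k^v$ is affine
in $v$, conditioning on $\cF^X_1$ gives $\widehat k^{P_1}(P_1)=0$. By
\eqref{e:supp} and continuity, $\widehat k^x(x)=0$ for all $x\in\cO$. So the
affine function $v\mapsto\widehat k^v(x)$ is non-negative on $K$ and vanishes at
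an interior point. It is therefore identically zero, which means that
\begin{equation}\label{e:eigen}
\cL\xi=r\xi,\qquad\cL\Psi=r\Psi\qquad\text{on }\cO .
\end{equation}

\medskip\noindent
\emph{Step 4. The insider is inconspicuous.} Using
$\nabla^2\Phi=\Lambda^{-1}$ we find
\[
\cL(x\cdot\xi)=\mu\cdot\xi+x\cdot\cL\xi+\tr\Lambda,\qquad
\cL\Phi=\mu\cdot\xi+\tfrac12\tr\Lambda .
\]
Subtracting and using \eqref{e:eigen} gives $\frac12\tr\Lambda=-r\Phi$. We
differentiate this in $x_i$. Since
$\partial_i\Lambda=-\Lambda(\nabla^2\xi_i)\Lambda$, we obtain
\[
\tfrac12\tr(\Lambda^2\nabla^2\xi_i)=r\xi_i .
\]
Comparison with $\cL\xi_i=r\xi_i$ shows that $\mu\cdot\nabla\xi_i=0$ for all
$i$. Thus $\Lambda^{-1}\mu=0$, so $\mu=0$ and $X=\beta$ is an $\cF^X$-Brownian
motion.

\medskip\noindent
\emph{Step 5. Identification of the payoff.} Put $y=\xi(p)$ and $Y=\xi(P)$. By
\eqref{e:eigen} and It\^o's formula, $Y$ solves \eqref{e:Y} and
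\[
e^{-rt}\Psi(P_t)=\Psi(p)+\int_0^te^{-rs}P_s\cdot dX_s .
\]
The uniformly integrable martingale $P$ has bounded paths, so the right-hand
side has an a.s.\ finite limit $M_\infty$. With $\zeta$ as in \eqref{e:zeta},
almost surely
\[
e^{-rt}\widehat J^v(P_t)\to M_\infty-v\cdot\zeta
\qquad\text{for all }v\in\R^n .
\]
By \eqref{e:pos} the limit is non-negative for all $v\in K$, and by
\eqref{e:opt} it is zero for $v=\Gamma$. Hence
\[
h_K(\zeta)=\Gamma\cdot\zeta<\infty\quad\text{a.s.}
\]
The vector $\zeta$ has the law of $y+N$. So the convex set $\{h_K<\infty\}$ has
full Lebesgue measure and must be all of $\R^n$. Therefore $K$ is compact, and
$\Gamma=\nabla h_K(\zeta)$ because the maximiser is a.s.\ unique.

By \eqref{e:scale}, $P_1=\E[\Gamma\mid\cF^X_1]=\nabla\psi(\xi(P_1))$. By
\eqref{e:supp}, $\xi=(\nabla\psi)^{-1}$ on $\cO$, and taking Jacobians gives
$\Lambda=\Lambda_K$. This proves (1)--(3), which determine the law of
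$(\Gamma,X,P)$ and show that $\nu=\nu_{K,y}$. The converse is
Theorem~\ref{t:exist}.
\end{proof}

\section{End of the proof of Theorem \ref{t:test}}\label{a:der}

Assume that $F$ is continuous and that (ii) holds. We replace the body of
revolution used in Section~\ref{s:der} by the convex hull of $2d$ meridians. We
shall arrange that different meridians carry mutually singular parts of $\rho$,
so that the first coordinate determines the others.

Let $e_1,\dots,e_{2d}$ be the coordinate vectors of $\R^d$ and their negatives.
For $z=(z_0,z')\in\R\times\R^d$ put $s_j(z)=e_j\cdot z'$, so that
$\max_js_j(z)=|z'|_\infty$. Let $Z$ be a standard normal vector in
$\R\times\R^d$. The number
\[
c_1=\Pb\bigl(s_j(Z)>2s_k(Z)^+\text{ for all }k\ne j\bigr)
\]
is positive and does not depend on $j$. Since $Z'$ has a bounded density, there
is a constant $c_2$ such that $\Pb(2|Z_0|\geq t|Z'|_\infty)\leq c_2t^{-d}$ for
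$t>0$. Define
\[
w=\Bigl(\frac{2c_2}{c_1F(1-F)}\Bigr)^{1/d}\ \text{ on }(a,b),\qquad
\kappa=\int_a^bw(x)\,dx<\infty .
\]
Let $\mathcal R$ be the set of $R=(R_1,\dots,R_{2d})\in C([a,b];\R^{2d})$ such
that, for all $j$,
\[
R_j(a)=3\kappa,\qquad
|R_j(x')-R_j(x)|\leq\int_x^{x'}w(u)\,du\quad\text{for }x\leq x' .
\]
This set is convex and compact, and its elements satisfy
$2\kappa\leq R_j\leq4\kappa$.

\medskip\noindent
\emph{Step 1. The body and its cells.} For $R\in\mathcal R$ let $K$ be the
convex hull of the $2d$ disjoint curves $\{(x,R_j(x)e_j):x\in[a,b]\}$. It is
compact and has non-empty interior. Its support function is $\max_jh_j$, where
\[
h_j(z)=\max_{x\in[a,b]}\{xz_0+R_j(x)s_j(z)\}.
\]
Let $A_j=\{h_j>h_k\text{ for all }k\ne j\}$. Outside the union of these cells
the maximiser over $K$ is not unique, so the cells partition $\R^{d+1}$ up to a
null set. With $h_0(z)=\max(az_0,bz_0)$, we have $h_j-h_0\leq4\kappa s_j^+$
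everywhere, and $h_j-h_0\geq2\kappa s_j$ where $s_j\geq0$. Consequently
\begin{equation}\label{e:cells}
\{s_j>2s_k^+\text{ for all }k\ne j\}\subset A_j\subset
\{s_j\geq\tfrac12|z'|_\infty>0\}.
\end{equation}
Put
\[
m_j=\Pb(Z\in A_j),\qquad
S_j(t)=\Pb\bigl(Z_0/s_j(Z)\leq t\mid Z\in A_j\bigr).
\]
The function $S_j$ is continuous. By the first inclusion in \eqref{e:cells},
$m_j\geq c_1$ and $S_j$ is strictly increasing. By the second, both tails of
$S_j$ are bounded by $(c_2/c_1)|t|^{-d}$. Hence
\begin{equation}\label{e:quant}
|S_j^{-1}(u)|\leq\Bigl(\frac{c_2}{c_1\min(u,1-u)}\Bigr)^{1/d},
\qquad u\in(0,1).
\end{equation}

\medskip\noindent
\emph{Step 2. Splitting the law.} The points $2^{-i}$ and $1-2^{-i}$, $i\geq1$,
cut $(0,1)$ into intervals. Divide each of these into $2d$ consecutive pieces
with lengths proportional to $m_1,\dots,m_{2d}$, and let $E_j$ be the union of
the $j$th pieces. Put $G_j(u)=\mathrm{Leb}(E_j\cap(0,u))/m_j$. This function is
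non-decreasing and fixes all the points $2^{-i}$ and $1-2^{-i}$. Therefore
\begin{equation}\label{e:split}
\min\{G_j(u),1-G_j(u)\}\geq\tfrac12\min(u,1-u)\geq\tfrac12u(1-u).
\end{equation}
Since $F$ is continuous, it maps $\rho$ to the uniform law. So $G_j\circ F$ is
the distribution function of $\rho_j=\rho(\,\cdot\mid F\in E_j)$, and
$\rho=\sum_jm_j\rho_j$.

\medskip\noindent
\emph{Step 3. A fixed point.} On $(a,b)$ define the continuous non-decreasing
functions $q_j=S_j^{-1}\circ G_j\circ F$, and put
\[
(\mathcal TR)_j(x)=3\kappa-\int_a^xq_j(u)\,du .
\]
By \eqref{e:quant} and \eqref{e:split}, $|q_j|\leq w$. Thus $\mathcal T$ maps
$\mathcal R$ into itself.

To see that $\mathcal T$ is continuous, let $R^l\to R$ uniformly. Then
$h^l_j\to h_j$ pointwise, so the indicators of the cells converge a.e. It
follows that $m^l_j\to m_j$, that $S^l_j\to S_j$ uniformly, and that
$G^l_j\to G_j$ pointwise. As $S_j$ is continuous and strictly increasing,
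$q^l_j\to q_j$ pointwise on $(a,b)$. By dominated convergence
$\mathcal TR^l\to\mathcal TR$ uniformly. Schauder's theorem now gives
$R\in\mathcal R$ with $\mathcal TR=R$.

\medskip\noindent
\emph{Step 4. The derivatives.} For this $R$, each $R_j$ is concave and
$R_j'=-q_j$. Let $V$ be the first coordinate of $\nabla h_K(Z)$. On
$[Z\in A_j]$ we have $\nabla h_K(Z)=(V,R_j(V)e_j)$ a.s., and $V$ maximises
$xZ_0/s_j(Z)+R_j(x)$. By \eqref{e:argmax},
\[
\Pb(V\leq x\mid Z\in A_j)=S_j(q_j(x))=G_j(F(x)),\qquad x\in(a,b).
\]
Thus $V$ has conditional law $\rho_j$ given $Z\in A_j$. It follows that $V$ has
law $\rho$, and that $F(V)\in E_j$ a.s.\ on $[Z\in A_j]$. Define
$g(x)=R_j(x)e_j$ if $F(x)\in E_j$, and $g(x)=0$ if $F(x)$ lies in none of the
sets $E_j$. Then $g$ is bounded and Borel, and $\nabla h_K(Z)=(V,g(V))$ a.s. So
$(V,g(V))$ has law $\nu_{K,0}$, and Theorem~\ref{t:exist} gives (iii). \qed

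\end{document}
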